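# Time-Uniform Inference for Averaged Stochastic Approximation without a Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-in confidence sequences of Xie, Jin, Liang and Zhang (2024) for averaged stochastic approximation (SA) are studentized, so they can be computed whether or not the noise has a variance. We determine when they remain valid. For a broad class of heavy-tailed noise, we prove an exact integral test for the almost-sure growth of the studentized average in linear and nonlinear SA. The self-normalized law of the iterated logarithm for sample means does not carry over. With tail index $\gamma\in(1,2)$, the statistic generically reaches $(\log t)^{1/(\gamma+1)}$ for one contrast and $(\log t)^{1/\gamma}$ for two or more. Two moments suffice for all three confidence sequences. Without them, coverage can be exactly zero for every starting time, even when the fixed-time confidence ellipsoid is asymptotically exact. An online recentering removes the effect.

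## 1 Introduction

A confidence sequence protects an analyst who inspects the data repeatedly and stops when the result looks convincing. Xie et al. (2024) constructed three such sequences around the averaged SA iterate $\bar x_t$. One uses a Gaussian mixture boundary (GM), and two use iterated-logarithm boundaries (LIL-UB and LIL-EN). Each region $C_t$ is standardized by a plug-in covariance estimator and satisfies
$$\lim_{m\to\infty}\mathbb P(\forall t\ge m:\ \bar x_t-x^*\in C_t)\ge1-\alpha .\tag{1.1}$$
For step sizes of order $t^{-a}$, their theorem requires a noise moment of order greater than $2/(1-a)$.

Studentization usually makes such conditions unnecessary. An outlier moves a sample mean, but it also stretches the confidence ellipsoid in the same direction. For this reason Student's and Hotelling's statistics are $O(\sqrt{\log\log t})$ even for centered stable data. The averaged iterate is asymptotically a sample mean, which suggests the question of this paper:

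*Does the plug-in estimator protect (1.1) against heavy tails, and if not, exactly which tails are allowed?*

In general it does not. The covariance estimator absorbs an outlier in one step. The average absorbs it gradually, at different speeds in different eigendirections, and so travels along a curve. Both ends of this curve lie on the long axis of the stretched ellipsoid, but its middle can be far outside. A fixed sample size almost never falls in such an excursion, whereas an analyst who keeps looking sees all of them.

### 1.1 Our Contributions

1. We show that the average is almost surely an i.i.d. sum plus the response to a single outlier (Theorem 3.1). This gives a necessary and sufficient integral test for the growth of the studentized average, without assuming regular variation (Theorem 3.2 and Corollary 3.3).
2. We prove (1.1) under two moments. When outliers can come from all directions, we decide the validity of each confidence sequence by an explicit series (Theorem 4.1). The effect is already present over one doubling of the sample, where peeking turns Gaussian tails into polynomial ones (Proposition 4.2).
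3. We recenter the average so that GM is valid throughout our noise class. For symmetric noise, we also obtain a level-$\alpha$ sequence tuned to the starting time (Theorem 4.3).

### 1.2 Related Work

**Anytime-valid inference.** Xie et al. (2024) combine Gaussian boundaries (Howard et al., 2021), asymptotic confidence sequences (Waudby-Smith et al., 2024) and the plug-in estimator of Chen et al. (2020). Ge and Liu (2026) treat general dependent sequences, with more than two moments.

**Averaged stochastic approximation.** The classical distributional and almost-sure theories are in Polyak and Juditsky (1992) and Pelletier (2000). Li, Liang and Zhang (2026) quantify how the gradual absorption of noise limits Brownian approximation, again with more than two moments. Under infinite variance, Wang et al. (2021) and Blanchet et al. (2024) prove stable limits, and Li, Lei, Wei and Wu (2026) find tail asymptotics for the last iterate. The closest work is Blanchet, Glynn and Yang (2026), who normalize the average by the trace of the empirical second moment and obtain fixed-time regions by subsampling. We know of no earlier time-uniform analysis of the studentized average under infinite variance. For the related role of smoothed jumps in Skorokhod convergence, see Pavlyukevich and Riedle (2015).

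**Self-normalized sums.** Iterated-logarithm laws for i.i.d. data are due to Griffin and Kuelbs (1989), Shao (1997) and Giné and Mason (1998), and for vectors to Dembo and Shao (1998, 2006). Lemma C.2 is a version of these results, proved by the same truncation method. The counting argument for Theorem 3.2(i) is modeled on Erickson (1973). The determinant boundary in Theorem 4.3 comes from the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011).

## 2 Problem Setup

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., let $g(x)=\mathbb E\,G(x,\xi)$ on $\mathbb R^d$, and let $g(x^*)=0$. From a fixed $x_0$, define
$$x_t=x_{t-1}-\eta_tG_t,\qquad G_t=G(x_{t-1},\xi_t),\qquad \bar x_t=\frac1t\sum_{j=1}^tx_j .$$
The noise at the root is $\varepsilon_t=-G(x^*,\xi_t)$, and $\varepsilon$ denotes a copy of it. We write $|\cdot|$ for the Euclidean norm and $\|y\|_A=(y^\top A^{-1}y)^{1/2}$. Positive constants $c,C$ may change between occurrences.

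**Assumption 2.1 (Lyapunov function).** There is a function $V$ with Lipschitz gradient such that $V(0)=0$, $V(z)\ge c|z|^2$ and $\nabla V(z)^\top g(x^*+z)\ge cV(z)$ for all $z$.

**Assumption 2.2 (Local linearity).** Near $x^*$, $|g(x)-H(x-x^*)|\le C|x-x^*|^{1+\lambda}$, where $0<\lambda\le1$ and all eigenvalues of $H$ have positive real part.

**Assumption 2.3 (Lipschitzness).** The map $G(\cdot,\xi)$ and a matrix-valued map $\bar H(\cdot,\xi)$ are Lipschitz in mean square. The matrix $\bar H(x^*,\xi)$ has mean $H$ and a moment of order greater than one.

We describe the noise through its clipped second moments:
$$\Sigma(x)=\mathbb E\Big[\varepsilon\varepsilon^\top\min\Big(1,\frac{x^2}{|\varepsilon|^2}\Big)\Big],\qquad q(x)=\mathbb E\min\Big(1,\frac{|\varepsilon|^2}{x^2}\Big)=\frac{\operatorname{tr}\Sigma(x)}{x^2}.$$

**Assumption 2.4 (Noise).** The noise is not identically zero, and there is $p\in(1,2]$ such that for all $u,x\ge1$,
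$$q(ux)\le Cu^{-p}q(x),\qquad \Sigma(x)\succeq c\,x^2q(x)I .$$

**Assumption 2.5 (Step size).** We have $\eta_t=\eta_0t^{-a}$, and one of the following holds.

1. (Linear SA) $g$ is affine, $\bar H$ does not depend on $x$, and $0<a<1$.
2. (Nonlinear SA) $\frac{1-\lambda+2\lambda/p}{1+\lambda}<a<1$.

*Remark 2.1.* Assumptions 2.1–2.3 are those of Xie et al., with the Lyapunov condition imposed globally. Assumption 2.4 holds with $p=2$ if the covariance is finite and nonsingular. By Potter's bounds, it holds with any $p\in(1,\gamma)$ if $\varepsilon$ is regularly varying with index $\gamma\in(1,2]$ and its spectral measure spans $\mathbb R^d$.

Assumptions 2.1–2.5 are in force throughout. Put
$$\bar F(x)=\mathbb P(|\varepsilon|>x),\qquad \kappa(x)=\frac{\bar F(x)}{q(x)}\le1,\qquad b_t=\inf\{x\ge1:q(x)\le1/t\}.$$
The scale $b_t$ is of order $\sqrt t$ under finite variance, and of order $t^{1/\gamma}$ if $\bar F(x)\asymp x^{-\gamma}$ with $\gamma<2$. The condition $\kappa(x)\to0$ describes attraction to the normal law.

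The target is $Lx^*$, where $L$ is a $k\times d$ matrix of rank $k$. The plug-in estimators are
$$\hat H_t=\frac1t\sum_{j\le t}\bar H(x_{j-1},\xi_j),\qquad \hat S_t=\frac1t\sum_{j\le t}G_jG_j^\top,\qquad \hat W_t=t\,L\hat H_t^{-1}\hat S_t\hat H_t^{-\top}L^\top,$$
and the studentized average is
$$Z_t=\hat W_t^{-1/2}\,tL(\bar x_t-x^*),\qquad T_t=|Z_t| .$$
Set $Z_t=0$ when an inverse does not exist, which will happen only finitely often. In this notation the three confidence sequences are

- **LIL-UB:** $|Z_t|_\infty\le1.7\{\log\log2t+0.72\log(10.4k/\alpha)\}^{1/2}$;
- **GM:** $T_t^2\le(1+t_1/t)\{k\log(1+t/t_1)+2\log(1/\alpha)\}$;
- **LIL-EN:** $T_t\le\frac2{1-\epsilon}\{1.4\log\log(2t\operatorname{cond}\hat W_t)+\frac{k-1}2\log\operatorname{cond}\hat W_t+C_{k,\epsilon,\alpha}\}^{1/2}$.

Here $t_1>0$ and $\epsilon\in(0,1)$ are tuning constants, and cond is the condition number.

## 3 Almost-Sure One-Outlier Approximation

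Define
$$M_t=\sum_{j\le t}\varepsilon_j,\quad Q_t=\sum_{j\le t}\varepsilon_j\varepsilon_j^\top,\quad K=LH^{-1},\quad W_t=KQ_tK^\top,\quad s_{t,j}=\sum_{j<i\le t}\eta_i .$$
Let $\beta=(1-a)/6$ and $w_t=\lceil t^{a+\beta}\rceil$, a window slightly longer than the relaxation time $1/\eta_t$. Let $J_t$ be the first index maximizing $|\varepsilon_j|$ over $t-w_t<j\le t$, and put
$$U_t=\exp(-s_{t,J_t}H)\,\varepsilon_{J_t}.$$
This is the part of the largest recent observation that the average has not yet absorbed.

**Theorem 3.1 (One-outlier approximation).** There is $\delta>0$ such that, almost surely,
$$tH(\bar x_t-x^*)=M_t-U_t+O(b_tt^{-\delta}),\qquad \sum_{j\le t}G_j=-U_t+O(b_tt^{-\delta}),$$
$$\hat H_t=H+O(t^{-\delta}),\qquad \hat W_t=W_t+O(b_t^2t^{-\delta}),\qquad T_t=\|K(M_t-U_t)\|_{W_t}+O(t^{-\delta}).$$

The results of this section are proved in Appendix A.

### 3.1 Proof Idea of Theorem 3.1

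Eventually no observation exceeds $b_t$ by a power of $t$. Truncating just above $b_t$ therefore allows a mean-square analysis, which disposes of the nonlinearity and the multiplicative noise. Observations larger than $b_tt^{-\beta}$ are so sparse that each is absorbed before the next arrives. The smaller observations in one window have a negligible sum.

### 3.2 Rate Analysis

Write $T_t^\circ=\|KM_t\|_{W_t}$ for the uncentered Hotelling statistic of the noise, and $\Lambda_t=\|KU_t\|_{W_t}$. Theorem 3.1 and Lemma C.2 give
$$|T_t-\Lambda_t|\le T_t^\circ+o(1),\qquad T_t^\circ=O(\sqrt{\log\log t})\quad\text{a.s.}\tag{3.1}$$
The height of the excursion caused by an observation $z$, against a background of scale $b$, is
$$D(z,b)=\sup_{s\ge0}\|Ke^{-sH}z\|_{b^2I+Kzz^\top K^\top}.$$
Call a sequence $r_t\ge1$ *admissible* if it is nondecreasing and $r_{2t}\le Cr_t$.

**Theorem 3.2 (Integral test).** Let $r_t$ be admissible, and put $\mathcal S(A)=\sum_t\mathbb P(D(\varepsilon,b_t)>Ar_t)$ for $A\ge1$.

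(i) If $\mathcal S(A)<\infty$, then almost surely $\Lambda_t\le Ar_t$ for all large $t$.

(ii) If $\mathcal S(A)=\infty$ for every $A$, then $\limsup\Lambda_t/r_t=\infty$ almost surely.

In particular, suppose $r_t\ge\sqrt{\log\log t}$ for large $t$. Then $\limsup T_t/r_t$ is almost surely finite if some $\mathcal S(A)$ is finite, and almost surely infinite otherwise.

Call $L$ *aligned* if $LH=hL$ for a scalar $h$. This always holds when $d=1$. For $L=I$, it means that $H$ is a multiple of the identity. In the aligned case $Ke^{-sH}=e^{-sh}K$, so $D\le1$ and $T_t=O(\sqrt{\log\log t})$.

Call the noise *spread* if, uniformly over large $x$ and Borel subsets $B$ of the unit sphere,
$$\mathbb P(|\varepsilon|>x,\ \varepsilon/|\varepsilon|\in B)\asymp\bar F(x)\operatorname{Unif}(B).$$
Put $\nu=1$ if $k=1$, and $\nu=0$ if $k\ge2$.

**Corollary 3.3 (Explicit test).** Let the noise be spread, let $L$ not be aligned, and let $r_t\to\infty$ be admissible. Then $\limsup\Lambda_t/r_t$ is almost surely $0$ or $\infty$ according as
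$$\mathcal I(r)=\sum_tr_t^{-\nu}\,\mathbb P(|\varepsilon|>r_tb_t)$$
converges or diverges.

The extra factor for $k=1$ has a simple origin. To harm a single contrast, an outlier must be large and must also have almost no final effect on that contrast.

*Remark 3.1.* For $k\ge2$, the proof uses spreadness only to bound below the probability of one spherical cap. For $L=I$ and regularly varying noise, it is therefore enough that the support of the spectral measure contain a vector that is not an eigenvector of $H$.

## 4 Validity of Asymptotic Confidence Sequences

Call a confidence sequence *valid* if its probability of covering at all times $t\ge m$ tends to one as $m\to\infty$. This implies (1.1). Say that it *fails completely* if that probability is zero for every $m$, every $\alpha$ and every choice of tuning constants. Proofs are in Appendix B.

### 4.1 Coverage Guarantees

**Theorem 4.1 (Time-uniform coverage).**

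(i) If $\mathbb E|\varepsilon|^2<\infty$, all three sequences are valid.

(ii) If $L$ is aligned, GM is valid.

(iii) Let the noise be spread and let $L$ not be aligned. For large $t$, put $r_t=\sqrt{\log t}$ for GM, and $r_t=\sqrt{\log\log t}$ for LIL-UB and LIL-EN. Then each sequence is valid if $\mathcal I(r)<\infty$, and fails completely if $\mathcal I(r)=\infty$.

Since $\bar F(r_tb_t)\le Cr_t^{-p}/t$, the GM series always converges when $k=1$. Under spread noise, a box of coordinatewise GM intervals is thus valid even when the GM ellipsoid fails completely.

### 4.2 Fixed Times versus Peeking

**Proposition 4.2.**

(i) We have $T_t-T_t^\circ\to0$ in probability, and $\limsup_t\mathbb P(T_t>r)\le Ce^{-cr^2}$ for all $r>0$. If $\kappa(x)\to0$, then $T_t^2$ converges in law to $\chi^2_k$.

(ii) Let the noise be spread with $\bar F(x)\asymp x^{-\gamma}$, $1<\gamma<2$, and let $L$ not be aligned. For all large $r$, the lower and upper limits as $m\to\infty$ of
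$$\mathbb P\Big(\max_{m\le t\le2m}T_t>r\Big)$$
lie between $cr^{-\gamma-\nu}$ and $Cr^{-\gamma-\nu}$.

### 4.3 Recentered Confidence Sequences

By Theorem 3.1, the sum of the observed updates reveals $U_t$. It can therefore be removed by the usual one-step Newton correction, which needs one more running vector:
$$\tilde x_t=\bar x_t-\hat H_t^{-1}\frac1t\sum_{j\le t}G_j .$$

**Theorem 4.3 (Recentering).**

(i) Almost surely $\|tL(\tilde x_t-x^*)\|_{\hat W_t}=T_t^\circ+O(t^{-\delta})$ for some $\delta>0$. Centered at $\tilde x_t$, GM is valid for every $L$. If $\kappa(x)\to0$, so are LIL-UB and LIL-EN.

(ii) If $\varepsilon$ and $-\varepsilon$ have the same law, then
$$\liminf_{m\to\infty}\mathbb P\Big(\forall t\ge m:\ \|tL(\tilde x_t-x^*)\|^2_{\hat W_t+\hat W_m}\le\log\frac{\det(\hat W_t+\hat W_m)}{\alpha^2\det\hat W_m}\Big)\ge1-\alpha .$$

When $\hat W_t$ is proportional to $t$, the boundary in (ii) is GM with $t_1=m$. Neither construction requires knowledge of the tail.

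## 5 Examples

**Linear regression.** Let $Y=X^\top x^*+\omega$, where $X\sim N(0,H)$ and $\omega$ is centered and independent of $X$. Take $G(x,\xi)=X(X^\top x-Y)$, $\bar H=XX^\top$ and any $a\in(0,1)$. Suppose $\mathbb P(|\omega|>x)\asymp x^{-\gamma}$ with $\gamma>1$, as for Student errors with $\gamma$ degrees of freedom.

The direction of $X$ has a density bounded above and below. Given that direction, $|X|$ is a $\chi_d$ variable times a factor bounded above and below. Hence $\varepsilon=\omega X$ is spread, $\bar F(x)\asymp x^{-\gamma}$, and all our assumptions hold. We obtain
$$\mathcal I(r)\asymp\sum_t\frac1{t\,r_t^{\gamma+\nu}}\quad(1<\gamma<2),\qquad \mathcal I(r)\asymp\sum_t\frac1{t\log t\;r_t^{2+\nu}}\quad(\gamma=2).$$
If $L$ is not aligned and $1<\gamma<2$, it follows that
$$\limsup_{t\to\infty}\frac{\log T_t}{\log\log t}=\frac1{\gamma+\nu}\quad\text{a.s.}$$
For $L$ not aligned, Theorem 4.1 gives the following table.

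| Target | Boundary | $1<\gamma<2$ | $\gamma=2$ | $\gamma>2$ |
|---|---|---|---|---|
| $k=1$ | GM | valid | valid | valid |
| $k=1$ | LIL-UB, LIL-EN | fails completely | valid | valid |
| $k\ge2$ | GM | fails completely | valid | valid |
| $k\ge2$ | LIL-UB, LIL-EN | fails completely | fails completely | valid |

**Asymptotically normal noise.** Let $G(x,\xi)=H(x-x^*)-\xi$ with $\bar H=H=\operatorname{diag}(1,2)$ and $L=I$. Let $\xi$ be spherically symmetric with $\bar F(x)=x^{-2+1/\log\log x}$ for large $x$. From $x^2q(x)=2\int_0^xy\bar F(y)\,dy$ we get $\kappa(x)\sim1/(2\log\log x)$. The fixed-time $\chi^2$ ellipsoid is therefore asymptotically exact. However, for $r_t=\sqrt{\log t}$,
$$\bar F(r_tb_t)\ge\frac{\kappa(r_tb_t)}{t\,r_t^2}\asymp\frac1{t\log t\log\log t}.$$
This is not summable, so all three confidence sequences fail completely. After recentering, all three are valid.

## 6 Concluding Remarks

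Averaged SA inherits the fixed-time robustness of a studentized mean, but not its time-uniform robustness. The difference comes from the transient response to single outliers. An integral test measures it exactly, and a one-step correction removes it.

Our assumptions leave two cases open: noise with different tail indices in different directions, and multiplicative noise of infinite variance, as in regression with very heavy-tailed covariates.

## A Proofs Related to Almost-Sure Convergence

Write $\Delta_t=x_t-x^*$ and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. The notation $O^*(f_t)$ means almost surely $O(f_tt^\tau)$ for every $\tau>0$.

The function $q$ is continuous and $x^2q(x)$ is nondecreasing. With Assumption 2.4, this gives, for real $t\ge1/q(1)$ and $u\ge1$,
$$q(b_t)=1/t,\qquad \sqrt u\le b_{ut}/b_t\le Cu^{1/p}.\tag{A.1}$$
For $z,u\ge1$ we have $\bar F(uz)\le q(z)\min\{\kappa(z),Cu^{-p}\}$. Integrating in $u$ gives
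$$\mathbb E[|\varepsilon|;\ |\varepsilon|>z]\le Czq(z)\kappa(z)^{1-1/p}.\tag{A.2}$$
Apart from these two facts, Appendix C does not depend on Appendices A and B.

### A.1 Proof of Theorem 3.1

We use two lemmas, proved in Appendix C.

**Lemma A.1 (Size of the iterates).** $\sum_{j\le t}|\Delta_j|^2=O^*(b_t^2t^{-a})$.

**Lemma A.2 (Outliers are isolated).** Let $I_t$ be the set of integers in $(t-w_t,t]$ other than $J_t$. Then
$$\max_l\Big|\sum_{j\in I_t,\,j\le l}\varepsilon_j\Big|=O^*(b_tt^{-\beta}),\qquad\sum_{j\in I_t}|\varepsilon_j|^2=O^*(b_t^2t^{-2\beta}).$$

The exponent $\delta\in(0,1/2)$ below may be decreased from line to line.

**Remainders.** Write $G_t=H\Delta_{t-1}-\varepsilon_t-\rho_t$, where $\rho_t=\zeta_t+\chi_t$ and
$$\zeta_t=g(x_{t-1})-G_t-\varepsilon_t,\qquad\chi_t=H\Delta_{t-1}-g(x_{t-1}).$$
The $\zeta_t$ are martingale differences. Each of $\zeta_t$, $G_t+\varepsilon_t$ and $E_t=\bar H(x_{t-1},\xi_t)-\bar H(x^*,\xi_t)$ has conditional second moment at most $C|\Delta_{t-1}|^2$.

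The predictable sequence $A_t=1+\sum_{0\le j<t}|\Delta_j|^2$ satisfies $\sum_t|\Delta_{t-1}|^2/A_t^{1+\tau}<\infty$ for every $\tau>0$. Martingale convergence, Kronecker's lemma and Lemma A.1 therefore give
$$\sum_{j\le t}\zeta_j=O^*(b_tt^{-a/2}),\qquad\sum_{j\le t}\big(|G_j+\varepsilon_j|^2+\|E_j\|^2\big)=O^*(b_t^2t^{-a}).\tag{A.3}$$
In the linear case $\chi_j=0$. In the nonlinear case $|\chi_j|\le C|\Delta_{j-1}|^{1+\lambda}$ holds globally, because $g$ is Lipschitz. Hölder's inequality and $b_t\le Ct^{1/p}$ give
$$\sum_{j\le t}|\chi_j|\le Ct^{(1-\lambda)/2}A_t^{(1+\lambda)/2}=O^*\big(b_t\,t^{\lambda/p+(1-\lambda)/2-a(1+\lambda)/2}\big).$$
The last exponent is negative by Assumption 2.5. Hence $\max_{l\le t}|\sum_{j\le l}\rho_j|=O(b_tt^{-\delta})$.

**The last iterate.** Let $\Phi_{t,j}=\prod_{j<i\le t}(I-\eta_iH)$ and $\Psi_{t,j}=(\eta_j/\eta_t)\Phi_{t,j}$. Then
$$\frac{\Delta_t}{\eta_t}=\frac{\Phi_{t,t-w_t}\Delta_{t-w_t}}{\eta_t}+\sum_{t-w_t<j\le t}\Psi_{t,j}(\varepsilon_j+\rho_j).$$
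In the norm given by the Lyapunov equation for $H$, both $I-\eta H$ and $e^{-\eta H}$ have norm at most $e^{-c\eta}$ for small $\eta$. For large $j$, it follows by multiplying and telescoping that
$$\|\Phi_{t,j}\|\le Ce^{-cs_{t,j}},\qquad\|\Phi_{t,j}-e^{-s_{t,j}H}\|\le C\eta_js_{t,j}e^{-cs_{t,j}}\le C\eta_j .$$
Since $s_{t,t-w_t}\ge ct^\beta$, the initial term is negligible.

On the window, $j\mapsto\Psi_{t,j}$ is bounded and has bounded total variation, because $\|\Phi_{t,j}-\Phi_{t,j-1}\|\le C\eta_je^{-cs_{t,j}}$. Summation by parts and Lemma A.2 show that all terms except $\Psi_{t,J_t}\varepsilon_{J_t}$ contribute $O(b_tt^{-\delta})$. Also $\|\Psi_{t,j}-e^{-s_{t,j}H}\|\le C(w_t/t+\eta_t)$ on the window, and $|\varepsilon_{J_t}|=O^*(b_t)$ by Lemma C.1(c). Thus
$$\Delta_t/\eta_t=U_t+O(b_tt^{-\delta}),\qquad U_t=O^*(b_t).$$

**The average.** Summing $G_j=(\Delta_{j-1}-\Delta_j)/\eta_j$ gives
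$$\sum_{j\le t}G_j=-\frac{\Delta_t}{\eta_t}+\frac{\Delta_0}{\eta_1}+\sum_{1\le j<t}\big(\eta_{j+1}^{-1}-\eta_j^{-1}\big)\Delta_j .$$
The coefficients in the last sum are $O(j^{a-1})$. By Cauchy–Schwarz and Lemma A.1, that sum is $O^*(b_tt^{-\min(a,1-a)/2})$. This proves the expansion of $\sum G_j$. The expansion of the average follows from
$$tH(\bar x_t-x^*)=M_t+\sum_{j\le t}(G_j+\rho_j)+H(\Delta_t-\Delta_0).$$

**The plug-in estimators.** By the Marcinkiewicz–Zygmund strong law, $t^{-1}\sum_{j\le t}\bar H(x^*,\xi_j)=H+O(t^{-\delta})$. In the linear case $E_j=0$. In the nonlinear case, (A.3) gives $t^{-1}\sum_{j\le t}\|E_j\|=O^*(t^{1/p-(1+a)/2})$. This exponent is negative, since Assumption 2.5 says that $\lambda(2/p-1-a)<a-1$. Hence $\hat H_t=H+O(t^{-\delta})$.

Cauchy–Schwarz, (A.3) and Lemma C.1(c) give $t\hat S_t-Q_t=O^*(b_t^2t^{-a/2})$, which yields the expansion of $\hat W_t$. All eigenvalues of $W_t$ equal $b_t^2$ up to powers of $\log t$. The norms $\|\cdot\|_{\hat W_t}$ and $\|\cdot\|_{W_t}$ therefore agree up to a factor $1+O(t^{-\delta})$. Both $T_t^\circ$ and $\Lambda_t$ are $O^*(1)$, so the expansion of $T_t$ follows. ∎

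### A.2 Proof of Theorem 3.2

**Convergent case.** Absorb $A$ into $r_t$. Put $\pi_0=1$ and $\pi_n=\mathbb P(D(\varepsilon,b_n)>r_n)$. This sequence is nonincreasing and summable.

Let $N_j$ be the largest integer $n\in[1,j]$ with $W_{j-1}\succeq b_n^2I$, or $0$ if there is none. Apply Lemma C.1(b) with sample size $j-1$ and $z=b_n$, noting that $q(b_n)\ge c/n$ for all $n\ge1$. Outside an event of probability $Ce^{-cj/n}$, we have $W_{j-1}\succeq c\frac{j-1}{n}b_n^2I$. This is at least $b_n^2I$ once $j/n$ is large. After enlarging $C$, we get for all $j,n\ge1$
$$\mathbb P(N_j<n)\le Ce^{-cj/n}.\tag{A.4}$$
Let $B_j$ be the event that $N_j=0$ or $D(\varepsilon_j,b_{N_j})>r_{N_j}$. Since $N_j$ is independent of $\varepsilon_j$,
$$\sum_j\mathbb P(B_j)=\sum_j\mathbb E\,\pi_{N_j}=\sum_{n\ge1}(\pi_{n-1}-\pi_n)\sum_j\mathbb P(N_j<n)\le C\sum_{n\ge1}n(\pi_{n-1}-\pi_n)<\infty .$$
So only finitely many $B_j$ occur. For $j=J_t$, we have $W_t\succeq W_{j-1}+K\varepsilon_j\varepsilon_j^\top K^\top$. If $N_j\ge1$, this implies
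$$\Lambda_t\le D(\varepsilon_j,b_{N_j}).\tag{A.5}$$
For large $t$ the right side is at most $r_{N_j}\le r_t$.

**Divergent case.** We first show that every possible excursion is realized.

**Lemma A.3.** Fix $B\ge1$. Almost surely, the following holds for all large $j$. If $\operatorname{tr}W_{j-1}\le Bb_j^2$ and $D(\varepsilon_j,b_j)\ge1$, then $\Lambda_t\ge D(\varepsilon_j,b_j)/(2\sqrt B)$ for some $t\in[j,j+w_j]$.

*Proof.* Let $s^*$ attain the supremum defining $D(\varepsilon_j,b_j)$. Then $1\le Ce^{-cs^*}|\varepsilon_j|/b_j$. Hence $|\varepsilon_j|\ge cb_j$, and $s^*\le\log j$ by Lemma C.1(c).

Let $t\ge j$ be the first time with $s_{t,j}\ge s^*$. Then $t-j=O(j^a\log j)<w_j$. Lemma A.2 forces $J_t=j$ and gives
$$W_t\preceq(B+o(1))\big(b_j^2I+K\varepsilon_j\varepsilon_j^\top K^\top\big).$$
Also $|U_t-e^{-s^*H}\varepsilon_j|\le C\eta_j|\varepsilon_j|=o(b_j)$. Thus $\Lambda_t\ge(B+o(1))^{-1/2}(D(\varepsilon_j,b_j)-o(1))$. ∎

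Take $B$ large. Let $F_j=\{\operatorname{tr}W_{j-1}\le Bb_j^2\}$, and now let $\pi_j=\mathbb P(D(\varepsilon,b_j)>Br_j)$, so that $\sum\pi_j=\infty$. Lemma C.1(a) gives $\mathbb P(F_j^c)\le CB^{-p/2}$. By Markov's inequality,
$$\mathbb P\Big(\sum_{j\le n}\pi_j1_{F_j}<\frac12\sum_{j\le n}\pi_j\Big)\le CB^{-p/2}\quad\text{for every }n.$$
Hence $\sum\pi_j1_{F_j}=\infty$ with probability at least $1-CB^{-p/2}$.

On that event, Lévy's conditional Borel–Cantelli lemma shows that $F_j\cap\{D(\varepsilon_j,b_j)>Br_j\}$ occurs infinitely often. Lemma A.3 and $r_{2j}\le Cr_j$ then give $\limsup\Lambda_t/r_t\ge c\sqrt B$. Let $B\to\infty$. The statement about $T_t$ follows from (3.1). ∎

### A.3 Proof of Corollary 3.3

We claim that, for $r,b\ge1$ with $rb$ large,
$$cr^{-\nu}\bar F(Crb)\le\mathbb P(D(\varepsilon,b)>r)\le Cr^{-\nu}\bar F(crb).\tag{A.6}$$
Write $\theta=z/|z|$. Note that $L$ is aligned exactly when $KH=hK$ for some $h$.

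**The case $k\ge2$.** The upper bound follows from $D(z,b)\le C|z|/b$.

Suppose $Kz$ and $KHz$ were linearly dependent for every $z$. Then $KHz=h(z)Kz$ whenever $Kz\ne0$. If $Kz$ and $Kz'$ are independent, considering $z+z'$ gives $h(z)=h(z')$. Since $K$ has rank at least two, $h$ would be constant and $L$ would be aligned.

So $K\theta_0$ and $KH\theta_0$ are independent for some unit vector $\theta_0$. For a small fixed $s>0$, the same holds for $K\theta_0$ and $Ke^{-sH}\theta_0$. On a cap around $\theta_0$, the component of $Ke^{-sH}\theta$ orthogonal to $K\theta$ then has length at least $c$. The matrix defining $D$ acts as $b^2I$ on that orthogonal complement. Thus $D(z,b)\ge c|z|/b$ on the cap, which gives the lower bound.

**The case $k=1$.** Write $K=v^\top$ and $\psi(\theta)=\sup_{s\ge0}|v^\top e^{-sH}\theta|\le C$. Then
$$D(z,b)=\psi(\theta)\big\{b^2/|z|^2+(v^\top\theta)^2\big\}^{-1/2}.$$
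So $D>r$ requires $|z|>crb$ and $|v^\top\theta|<C/r$. This band has uniform measure at most $C/r$, which gives the upper bound.

Since $L$ is not aligned, there is a unit $\theta_0$ with $v^\top\theta_0=0\ne v^\top H\theta_0$. Hence $\psi\ge c_0>0$ on a cap around $\theta_0$. The part of this cap with $|v^\top\theta|\le c_0/(2r)$ has measure at least $c/r$. There $D>r$ whenever $|z|>2rb/c_0$. This proves (A.6).

**Constants in the series.** The sequence $f_t(A)=r_t^{-\nu}\bar F(Ar_tb_t)$ is nonincreasing in $t$. By (A.1), $f_{ut}(A)\le f_t(A\sqrt u)$ for integers $u\ge1$ and large $t$. Convergence of $\sum_tf_t(A)$ therefore does not depend on $A>0$.

If the series diverges, apply Theorem 3.2(ii). If it converges, apply Theorem 3.2(i) to $\max(1,\tau r_t)$ and let $\tau\downarrow0$. ∎

## B Proofs Related to Confidence Sequences

### B.1 Proof of Theorem 4.1

By Theorem 3.1 and Lemma C.1(c), eventually $1\le\operatorname{cond}\hat W_t\le(\log t)^C$. Also $T_t/\sqrt k\le|Z_t|_\infty\le T_t$. For large $t$, both LIL sequences therefore cover if $T_t\le1.7\sqrt{\log\log t}$, and miss if $T_t>C\sqrt{\log\log t}$. The GM radius is asymptotic to $\sqrt{k\log t}$.

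(i) We have $\max_{j\le t}|\varepsilon_j|=o(\sqrt t)$, and $Q_t/t$ has a nonsingular limit. Hence $\Lambda_t\to0$. Since $\kappa\to0$, Lemma C.2(b) and (3.1) give $\limsup T_t/\sqrt{\log\log t}\le\sqrt2<1.7$.

(ii) Here $D\le1$, so $T_t=O(\sqrt{\log\log t})$ by Theorem 3.2.

(iii) If $\mathcal I(r)=\infty$, Corollary 3.3 and (3.1) give $\limsup T_t/r_t=\infty$. The sequence then misses infinitely often almost surely. If $\mathcal I(r)<\infty$, then $\Lambda_t=o(r_t)$, which settles GM.

For the LIL sequences, it remains to deduce condition (C.1) of Lemma C.2(b) from $\mathcal I(r)<\infty$. Fix a large $n$ and put $r=r_n$. Convergence of the series gives $\sum_{t\le n}\bar F(rb_t)\le Cr$. For $t\ge1/q(1)$, (A.1) gives
$$\int_{rb_t}^{rb_{2t}}\kappa(x)\frac{dx}x\le C\frac{\bar F(rb_t)}{q(rb_{2t})}\le Cr^2\,t\,\bar F(rb_t).$$
Sum over dyadic $t\le n$, and use $\kappa\le1$ on the initial interval. This gives $\int_1^{b_n}\kappa(x)\,dx/x\le Cr^3$. Since $b_n\ge c\sqrt n$, for large $X$ we have
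$$\int_1^X\kappa(x)\frac{dx}x\le C(\log\log X)^{3/2}.$$
Integration by parts gives $\int_2^\infty\kappa(x)x^{-1}(\log x)^{-\tau}dx<\infty$ for every $\tau>0$. This implies (C.1). ∎

### B.2 Proof of Proposition 4.2

(i) We have $\mathbb P(|\varepsilon_{J_t}|>b_tt^{-\beta})\le w_tt^{2\beta-1}\to0$. By Lemma C.1(c), $\Lambda_t\to0$ in probability. Now apply Theorem 3.1 and Lemma C.2(a),(c).

(ii) By Lemma C.2(a), $\limsup_m\mathbb P(\max_{m\le t\le2m}T_t^\circ>r)\le Ce^{-cr^2}$. In view of (3.1), it suffices to prove the claim for $\Lambda_t$. By (A.6), for large $R$ and all $n\ge1$,
$$\mathbb P(D(\varepsilon,b_n)>R)\asymp R^{-\gamma-\nu}/n .$$
By (A.4), $\mathbb P(N_j=0)\le Ce^{-cj}$ and $\mathbb E[N_j^{-1};N_j\ge1]\le C/j$. The upper bound follows from (A.5) and a union bound over $m/2\le j\le2m$.

For the lower bound, choose $B$ with $\mathbb P(\operatorname{tr}Q_{2m}\le Bb_m^2)\ge1/2$ for all $m$. For $m\le j\le3m/2$, consider the events
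$$\{\operatorname{tr}Q_{j-1}\le Bb_m^2,\ D(\varepsilon_j,b_j)>R\}.$$
Each has probability at least $cR^{-\gamma-\nu}/m$. They are disjoint for large $R$, because the second condition forces $|\varepsilon_j|\ge cRb_m$. On their union, apart from an event of probability $o(1)$, Lemma A.3 gives $\max_{m\le t\le2m}\Lambda_t\ge cR$. Take $R=Cr$. ∎

### B.3 Proof of Theorem 4.3

(i) Theorem 3.1 and $U_t=O^*(b_t)$ give
$$tL(\tilde x_t-x^*)=KM_t+O(b_tt^{-\delta}).$$
Compare the norms as at the end of Appendix A.1. Validity follows from Lemma C.2(a),(b) and the first paragraph of Appendix B.1.

(ii) On the event $W_m\succ0$, whose probability tends to one, put
$$R_{t,m}=\|KM_t\|^2_{W_t+W_m}-\log\frac{\det(W_t+W_m)}{\det W_m}.$$
Multiplying the $\varepsilon_j$ by independent fair signs does not change their joint law. Conditionally on the original vectors, every $W_t$ is fixed. Since $\cosh x\le e^{x^2/2}$, the process $\exp(v^\top KM_t-v^\top W_tv/2)$ is then a supermartingale started at one.

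Integrating over $v\sim N(0,W_m^{-1})$ gives the supermartingale $\exp(R_{t,m}/2)$. By Ville's inequality,
$$\mathbb P\big(W_m\succ0,\ \sup_tR_{t,m}\ge y\big)\le e^{-y/2}.$$
Let $\hat R_{t,m}$ be the same expression formed from $tL(\tilde x_t-x^*)$, $\hat W_t$ and $\hat W_m$. The sequence $b_t^2t^{-\delta}$ is eventually nondecreasing, so
$$\hat W_t+\hat W_m=W_t+W_m+O(b_t^2t^{-\delta})$$
uniformly in $t\ge m$. Lemmas C.1(c) and C.2(a) then give $\sup_{t\ge m}|\hat R_{t,m}-R_{t,m}|\to0$ almost surely. Let $m\to\infty$ and then $y\uparrow2\log(1/\alpha)$. ∎

## C Auxiliary Lemmas and Proofs

### C.1 Proof of Lemma A.1

Fix $\tau>0$, and put $c_t=b_tt^\tau$ and $\sigma_t^2=c_t^2/t$. For a large $N$, let $x'_t$ start from $x'_N=x_N$ and follow the recursion with update
$$G(x,\xi_t)-G(x^*,\xi_t)-\varepsilon_t1\{|\varepsilon_t|\le c_t\}.$$
Since $\sum\bar F(c_t)\le C\sum t^{-1-p\tau}<\infty$, the probability that $x'_t=x_t$ for all $t\ge N$ tends to one as $N\to\infty$.

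The new update has mean $g(x)+m_t$, where $|m_t|^2\le Cb_t^2/t^2\le C\eta_t\sigma_t^2$ by (A.2). Its second moment is at most $C(|x-x^*|^2+\sigma_t^2)$. Since $\nabla V(0)=0$, we have $|\nabla V|^2\le CV$. Put $v_t=\mathbb E[V(x_t'-x^*)\mid\mathcal F_N]$. Smoothness of $V$ and Young's inequality give
$$v_t\le(1-c\eta_t)v_{t-1}+C\eta_t|m_t|^2+C\eta_t^2\sigma_t^2\le(1-c\eta_t)v_{t-1}+C\eta_t^2\sigma_t^2 .$$
Here $\sigma_t$ is nondecreasing and $\eta_{t-1}/\eta_t=1+o(\eta_t)$. By induction, $v_t\le C_N\eta_t\sigma_t^2$ for a finite $\mathcal F_N$-measurable $C_N$.

The conditional mean of $\sum_{N<j\le n}|x_j'-x^*|^2$ is thus $O(b_n^2n^{2\tau-a})$. Markov's inequality and Borel–Cantelli along dyadic $n$ give the almost-sure bound $O(b_t^2t^{3\tau-a})$. Let $N\to\infty$. ∎

### C.2 Proof of Lemma A.2

For large dyadic $n$, put $y=b_nn^{-\beta}$ and $w=w_{2n}$. Then $q(y)\le n^{2\beta-1}$ and $wq(y)\le1$. The probability that two indices up to $2n$, at distance at most $w$, both have $|\varepsilon_j|>y$ is at most $2nwq(y)^2\le Cn^{-\beta}$.

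Over any interval of at most $w$ indices, the sum of $\varepsilon_j1\{|\varepsilon_j|\le y\}$ has mean of norm at most $Cy$ by (A.2), and total variance at most $y^2$. By Bernstein's inequality, its norm exceeds $Cy\log n$ with probability at most $n^{-3}$. The same holds for the sum of squared norms, with threshold $Cy^2\log n$.

Take a union bound over the at most $4n^2$ intervals and apply Borel–Cantelli. For $n<t\le2n$, every $j\in I_t$ then has $|\varepsilon_j|\le y$. Omitting $J_t$ changes a truncated sum by at most $y$. ∎

### C.3 Other Lemmas

For $z\ge1$ and $n\ge1$, put $u=nq(z)$ and
$$\varepsilon_j^z=\varepsilon_j\min(1,z/|\varepsilon_j|),\qquad Y_j=(n\Sigma(z))^{-1/2}\varepsilon_j^z .$$
Assumption 2.4, $\mathbb E\varepsilon=0$ and (A.2) give
$$|Y_j|\le C/\sqrt u,\qquad n\,\mathbb E\,Y_jY_j^\top=I,\qquad n|\mathbb EY_j|\le C\sqrt u\,\kappa(z)^{1-1/p}.$$

**Lemma C.1 (The normalizing matrix).**

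(a) $\mathbb P(\operatorname{tr}Q_n>x^2)\le nq(x)$.

(b) For $0<\delta<1$, we have $Q_n\succeq(1-\delta)n\Sigma(z)$ with probability at least $1-de^{-c\delta^2u}$.

(c) Almost surely, for large $t$, all eigenvalues of $Q_t$ lie between $b_t^2(\log t)^{-C}$ and $b_t^2(\log t)^C$.

*Proof.* For (a), apply Markov's inequality to $\sum_{j\le n}\min(1,|\varepsilon_j|^2/x^2)$.

For (b), use the matrix Chernoff inequality (Tropp, 2012): if $0\preceq X_j\preceq RI$ are independent and $\sum\mathbb EX_j=I$, then $\mathbb P(\lambda_{\min}(\sum X_j)\le1-\delta)\le de^{-\delta^2/(2R)}$. Take $X_j=Y_jY_j^\top$, and note that clipping decreases $Q_n$.

For (c), use (a) with $x=b_n\log n$ and (b) with $z=b_{n/\log n}$. The exceptional probabilities are summable along dyadic $n$. Monotonicity of $Q_t$ and (A.1) handle the remaining times. ∎

**Lemma C.2 (Hotelling's statistic).**

(a) For $1\le u\le nq(1)$, we have $\mathbb P(\max_{n\le t\le2n}T_t^\circ>C\sqrt u)\le Ce^{-cu}$. Consequently $T_t^\circ=O(\sqrt{\log\log t})$ almost surely.

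(b) Suppose that, for every $\tau>0$,
$$\int_2^\infty1\{\kappa(x)>\tau\}\frac{dx}{x(\log x)^\tau}<\infty .\tag{C.1}$$
Then $\limsup T_t^\circ/\sqrt{\log\log t}\le\sqrt2$ almost surely. In particular, this holds if $\kappa\to0$.

(c) If $\kappa\to0$, then $(T_t^\circ)^2$ converges in law to $\chi_k^2$.

*Proof.* Since $\|y\|_A=\sup_vv^\top y/\sqrt{v^\top Av}$, we have $T_t^\circ\le\|M_t\|_{Q_t}$. Fix $\mu\in(1,2]$ and $\delta\in(0,1/2]$. Let $N$ count the $j\le\mu n$ with $|\varepsilon_j|>z$. This is a binomial variable with mean at most $2\kappa(z)u$.

Each $\varepsilon_j-\varepsilon_j^z$ is $\varepsilon_j$ times a number in $[0,1]$, and at most $N$ of these numbers are nonzero. Cauchy–Schwarz gives $\|\sum_{j\le t}(\varepsilon_j-\varepsilon_j^z)\|_{Q_t}\le\sqrt N$ for $t\le\mu n$. On the event of Lemma C.1(b), it follows that for $n\le t\le\mu n$,
$$T_t^\circ\le(1-\delta)^{-1/2}\Big|\sum_{j\le t}Y_j\Big|+\sqrt N .$$
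Apply Bernstein's maximal inequality to $\sum(Y_j-\mathbb EY_j)$ along a $\delta$-net of the sphere, and Chernoff's bound to $N$. For $x,y>0$, we obtain
$$\max_{n\le t\le\mu n}T_t^\circ\le\frac x{(1-\delta)^{3/2}}+C\sqrt u\,\kappa(z)^{1-1/p}+\sqrt y\tag{C.2}$$
except with probability at most
$$de^{-c\delta^2u}+(3/\delta)^d\exp\Big(-\frac{x^2}{2\mu+Cx/\sqrt u}\Big)+\Big(\frac{6\kappa(z)u}y\Big)^y.\tag{C.3}$$

(a) Take $z=b_{n/u}$, $\mu=2$, $\delta=1/2$, $x=\sqrt u$ and $y=12u$. For the almost-sure bound, take $u=C\log\log n$ along dyadic $n$.

(b) Put $\mu=1+\delta$, $z_i=\mu^{i/4}$ and $n_i=\lceil A\log i/q(z_i)\rceil$. For large $i$,
$$n_{i+1}\le\mu n_i,\qquad A\log i\le n_iq(z_i)\le2A\log i,\qquad\log\log n_i\sim\log i .$$
Take $x^2=2\mu^3\log i$ and $y=\delta^2\log i$. Choose $A$ so large that the first two terms of (C.3) are $O(i^{-\mu})$. Then choose $\tau>0$ so small that, when $\kappa(z_i)\le\tau$, the third term is at most $i^{-2}$ and the middle term of (C.2) is at most $\delta\sqrt{\log i}$. Almost surely, on all but finitely many of these blocks,
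$$T_t^\circ\le\Big(\sqrt{2\mu^3/(1-\delta)^3}+2\delta\Big)\sqrt{\log i}.$$

If instead $\kappa(z_i)>\tau$, then $\kappa(z)\ge(z/z_i)^2\kappa(z_i)>\tau/2$ for $z\in[z_{i-1},z_i]$. By (C.1), every negative power of $i$ is summable over these indices. Part (a), with $u=\delta^2\log i$, then gives $T_t^\circ\le C\delta\sqrt{\log i}$ on all but finitely many of these blocks. Let $\delta\downarrow0$.

(c) Let $u=u_n\to\infty$ so slowly that $z=b_{n/u}\to\infty$ and $u\,\kappa(z)^{1-1/p}\to0$. With probability tending to one, none of the first $n$ observations is clipped. By the bounds on $Y_j$, the matrix $\sum_{j\le n}Y_jY_j^\top$ tends to $I$ in probability. By Lindeberg's theorem, $\sum_{j\le n}Y_j$ tends in law to $N(0,I)$.

Up to $o_{\mathbb P}(1)$, the statistic $T_n^\circ$ is therefore the length of the projection of this sum onto a deterministic $k$-dimensional subspace, which may depend on $n$. Rotational invariance of the limit completes the proof. ∎
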